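# Logarithmic last-iterate rates for a fixed point and convex minimization algorithm with freely varying steps: the exact exponent for short steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Shehu combined a gradient-projection step, a Mann step for a $k$-strictly pseudocontractive mapping and an anchoring term, and proved strong convergence without restricting the variation of the two step sizes. We study the quantitative cost of this freedom. Let the steps vary arbitrarily in fixed compact admissible intervals, let $\kappa>1$ be the product of the two endpoint ratios, and let the anchoring weights be nonincreasing with polynomial decay. We prove that the worst-case squared fixed point residual and objective gap of the $N$th iterate, over all normalized problems in Hilbert spaces, lie between two negative powers of $\log N$. If the gradient steps are at most $1/L$ and the Mann steps are at most $(1-k)(1-1/\kappa)$, both worst cases equal
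$$(\log N)^{-\frac23\log_2\frac{\kappa}{\kappa-1}+o(1)}.$$
We apply the upper bound to split feasibility and constrained linear inverse problems.

**MSC:** 47H09; 47J25; 90C25

**Keywords:** gradient-projection method; strictly pseudocontractive mapping; variable step sizes; last-iterate rate

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* [2] when $A:=I-T$ satisfies
$$2\langle Ax-Ay,x-y\rangle\ge(1-k)\|Ax-Ay\|^2,\quad x,y\in C.\tag{1.1}$$
Its fixed point set is $F(T)$. Let $f:H\to\mathbb R$ be convex with $L$-Lipschitzian gradient, and let $\Gamma$ be the set of its minimizers over $C$. To find a point of $F(T)\cap\Gamma$, Cai and Shehu [1] introduced the scheme
$$\begin{cases}x_n=P_C(u_n-\lambda_n\nabla f(u_n)),\\ u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u).\end{cases}\tag{1.2}$$
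Using Maingé's technique [4], they proved strong convergence without the bounded variation conditions of Xu [3]; see [1, Remark 2.6]. Their proof gives no rate.

Polynomial residual bounds are known for Halpern's iteration with one fixed mapping [5, 6], and for variable relaxations of one operator [7, 8]. The explicit rates of Leuştean and Pinto [9] and of Dumitru and Leuştean [10] for related anchored schemes assume parameters of bounded variation. Those of Barros *et al.* [11] assume an error bound. These results do not cover two different operators whose steps oscillate independently.

This leads to the following question. *Does the last iterate of (1.2) have a uniform rate when the steps vary freely, and if so, what is it?*

Fix $k$, $L$, a nonincreasing sequence $\{t_n\}\subset[0,1)$ tending to zero, and numbers
$$0<\alpha_-\le\alpha_+<(1-k)(1-t_1),\qquad 0<\lambda_-\le\lambda_+<\frac2L,\qquad \kappa:=\frac{\alpha_+\lambda_+}{\alpha_-\lambda_-}>1.\tag{1.3}$$

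**Definition 1.1** A run of (1.2) is *admissible* if $\alpha_n\in[\alpha_-,\alpha_+]$ and $\lambda_n\in[\lambda_-,\lambda_+]$ for all $n$, and $u,u_1\in C$ lie within distance $1$ of some $x^*\in F(T)\cap\Gamma$. Taking suprema over all $H,C,T,f$ and all admissible runs, put
$$\mathcal R_N=\sup\|x_N-Tx_N\|^2,\qquad \mathcal G_N=\sup\big(f(x_N)-\min_Cf\big).$$

The answer involves
$$\gamma(x)=\frac23\log_2\frac{x}{x-1},\qquad \Theta=\max\Big\{\kappa,\ \frac{\kappa\lambda_+L}{2-\lambda_+L},\ \frac{1-k}{1-k-\alpha_+}\Big\},$$
and the memory length
$$\nu=\nu_N=\max\{m\in\{1,\dots,N-1\}: m\,t_{N-m}\le1\}.$$
Note that $\nu_N\to\infty$, and that $\log\nu_N\asymp\log N$ if $t_n=O(n^{-c})$ for some $c>0$. We prove that
$$(\log\nu_N)^{-\gamma(\kappa)-o(1)}\le\mathcal R_N,\ \mathcal G_N\le(\log\nu_N)^{-\gamma(\Theta)+o(1)}.$$
The exponents coincide when $\lambda_+\le1/L$ and $\alpha_+\le(1-k)(1-1/\kappa)$.

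Several tools are borrowed. Means of orbits serve as approximate solutions, as in Baillon's ergodic theorem [12]. Our comparison with a resolvent sequence is in the spirit of Kobayashi [13], and the iteration over scales resembles Widman's hole-filling argument [14]. Prescribing an orbit by Kirszbraun's theorem is an idea used by Genel and Lindenstrauss [15] and in performance estimation [16].

The following notation is used below:

- $s_-=\lambda_-/\alpha_+$ and $s_+=\lambda_+/\alpha_-$, so that $s_+=\kappa s_-$;
- constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k,L,\alpha_\pm,\lambda_\pm$ and an auxiliary number $\delta$.

## 2 Main results

We begin with three known facts.

**Lemma 2.1** (see [17]) *Let $0<\lambda<2/L$ and $G=P_C(I-\lambda\nabla f)$. For $v,w\in H$ and $z\in C$,*

(a) $\|Gv-z\|^2\le\|v-z\|^2-2\lambda(f(Gv)-f(z))+(\lambda L-1)\|Gv-v\|^2$;

(b) $\|Gv-Gw\|^2\le\|v-w\|^2-(1-\frac{\lambda L}2)\|(v-Gv)-(w-Gw)\|^2$.

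**Lemma 2.2** (see [17, 18]) *Let $M:C\to H$ be monotone and Lipschitzian. Given $y_n\in C$ and $\alpha_n>0$, there is a unique $y_{n+1}\in C$ with*
$$\langle y_{n+1}-y_n+\alpha_nMy_{n+1},z-y_{n+1}\rangle\ge0,\quad z\in C.$$
*The map $y_n\mapsto y_{n+1}$ is nonexpansive. Along successive steps, $\|y_{n+1}-y_n\|/\alpha_n$ is nonincreasing.*

**Lemma 2.3** (Kirszbraun–Valentine [19]) *A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Theorem 2.4** *Assume (1.3) and let $\varepsilon>0$. For all sufficiently large $N$, every admissible run satisfies*
$$\|x_N-Tx_N\|^2+\|x_N-u_N\|^2+f(x_N)-\min_Cf\le(\log\nu_N)^{-\gamma(\Theta)+\varepsilon}.$$

*Proof* Normalize $\min_Cf=0$. By [1, (2.4), (2.8)], all iterates lie in $\mathcal B=\{z\in C:\|z-x^*\|\le1\}$. We use only indices $N-\nu\le n\le N$, for which $t_n\le1/\nu$. Observe that
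$$\lambda_m\le s_+\alpha_n\le\kappa\lambda_n\quad\text{for all }m,n.\tag{2.1}$$
Put $b_1=\max\{\lambda_+L-1,0\}$, $b_2=1-\lambda_+L/2$, and
$$e_n=f(x_n)+\|Ax_n\|^2+\|x_n-u_n\|^2,$$
$$d_n=2(\kappa-1)\lambda_nf(x_n)+\alpha_n^2\|Ax_n\|^2+b_1\|x_n-u_n\|^2.$$

*Step 1. One-step estimates.* For $z\in\mathcal B$, (1.2) and Lemma 2.1(a) give
$$\|u_{n+1}-z\|^2=\|x_n-z\|^2-2\alpha_n\langle Ax_n,x_n-z\rangle+\alpha_n^2\|Ax_n\|^2+O(1/\nu),\tag{2.2}$$
$$\|x_n-z\|^2\le\|u_n-z\|^2-2\lambda_n(f(x_n)-f(z))+b_1\|x_n-u_n\|^2.\tag{2.3}$$
For $0\le\eta\lesssim1$, call $w\in\mathcal B$ an *$\eta$-solution* if $\|Aw\|^2+f(w)\le\eta^2$. Lemma 2.1(a) with $v=z=w$ then shows that $\|w-Gw\|\lesssim\eta$. Hence, by Lemma 2.1(b),
$$\|x_n-w\|^2\le\|u_n-w\|^2-b_2\|x_n-u_n\|^2+O(\eta).\tag{2.4}$$
Combine (2.3) at $z=w$ and (2.4) with weights $\kappa-1$ and $\kappa b_1/b_2$. Their sum is at most $\Theta-1$, so
$$\|x_n-w\|^2\le\|u_n-w\|^2-\frac{2(\kappa-1)\lambda_nf(x_n)+b_1\|x_n-u_n\|^2}{\Theta-1}+O(\eta).$$
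By (1.1) and (2.2), the next half-step lowers the squared distance by at least $\alpha_n(1-k-\alpha_n)\|Ax_n\|^2\ge\alpha_n^2\|Ax_n\|^2/(\Theta-1)$, up to $O(\eta+1/\nu)$. Using (2.4) once more to control $\|x_n-u_n\|$, we obtain, for a constant $c>0$,
$$\|u_{n+1}-w\|^2-\|u_n-w\|^2\le-\max\Big\{\frac{d_n}{\Theta-1},\,ce_n\Big\}+O(\eta+1/\nu).\tag{2.5}$$
The left side is affine in $w$. Thus (2.5) also holds for convex combinations of $\eta$-solutions. Taking $w=x^*$ gives $\sum_{n=N-\nu}^Ne_n\lesssim1$.

*Step 2. Exponential means.* For $2\le h\le\sqrt\nu$ and $N-\nu\le n<N$, put
$$W_n^h=\prod_{n<i<N}(1-\alpha_i/h).$$
Telescoping gives $\sum_n\alpha_nW_n^h/h=1-O(e^{-\alpha_-\sqrt\nu})$. Let $\mathbb E_h$ denote the average with weights proportional to $\alpha_nW_n^h$. These weights are $O(h^{-1}e^{-\alpha_-(N-n)/h})$, so
$$\mathbb E_he_n\lesssim h^{-1},\qquad \mathbb E_h(N-n)\lesssim h,\qquad \mathbb E_h(N-n)^{-1/2}\lesssim h^{-1/2}.\tag{2.6}$$
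For any sequence $a_n=O(1)$, summation by parts yields
$$\sum_nW_n^h(a_{n+1}-a_n)=a_N-\mathbb E_ha_n+O(1/h).\tag{2.7}$$
Define
$$c_h=\mathbb E_hx_n,\qquad V_h=\mathbb E_h\|x_n-c_h\|^2,\qquad Q_h(z)=V_h+\|c_h-z\|^2.$$
By (2.6), $\mathbb E_h\|u_n-z\|^2=Q_h(z)+O(h^{-1/2})$ for $z\in\mathcal B$.

We claim that $c_h$ is an $O(h^{-1/2})$-solution. Convexity gives $f(c_h)\lesssim1/h$. Sum (2.2) and (2.3) at $z=c_h$ with weights $W^h_n$ to get $\mathbb E_h\langle Ax_n,x_n-c_h\rangle\le O(1/h)$. Since $\mathbb E_h\langle Ac_h,x_n-c_h\rangle=0$, (1.1) gives $\mathbb E_h\|Ax_n-Ac_h\|^2\lesssim1/h$. The claim follows from (2.6).

*Step 3. Comparison of two scales.* Fix $0<\delta\le1/10$ and put $\rho=\frac12-\delta$. For large $h\le\sqrt\nu$, set
$$h'=h^\rho,\qquad \omega_n=W_n^h-W_n^{h'}\ge0,\qquad F=\sum_n\omega_nd_n.$$
Let $p$ be a convex combination of $\eta$-solutions, where $h\eta\lesssim h^{-\delta}$. We show that, up to errors $O(h^{-\delta})$,
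$$Q_{h'}(p)\le Q_h(p)-\frac F{\Theta-1},\qquad Q_{h'}(c_h)\le V_h+F,\qquad V_{h'}\le F.\tag{2.8}$$

The first inequality follows by summing (2.5) with weights $\omega_n$ and applying (2.7).

For the second, let $z=\sum\omega_n\alpha_nx_n/\sum\omega_n\alpha_n$. Then $\|z-c_h\|\lesssim h'/h$. Monotonicity gives
$$\sum\omega_n\alpha_n\langle Ax_n,x_n-z\rangle\ge\sum\omega_n\alpha_n\langle Az,x_n-z\rangle=0.$$
Convexity and (2.1) give
$$\sum\omega_n\lambda_nf(z)\le s_+\sum\omega_n\alpha_nf(x_n)\le\kappa\sum\omega_n\lambda_nf(x_n).$$
Summing (2.2) and (2.3) with weights $\omega_n$ now gives $Q_{h'}(z)\le Q_h(z)+F+O(h^{-\delta})$, as required.

For the third, fix $l$, set $y_l=x_l$, and generate $y_{l+1},\dots,y_N$ by Lemma 2.2 with $M=A+s_+\nabla f$. These steps fix $x^*$, so $y_n\in\mathcal B$. Test the variational inequality with $x_n$. By monotonicity and convexity,
$$\begin{aligned}\|x_n-y_{n+1}\|^2+\|y_{n+1}-y_n\|^2\le{}&\|x_n-y_n\|^2+2\alpha_n\langle Ax_n,x_n-y_{n+1}\rangle\\&+2s_+\alpha_n(f(x_n)-f(y_{n+1})).\end{aligned}$$
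Add (2.2) at index $n$ and (2.3) at index $n+1$, both with $z=y_{n+1}$. By (2.1), the coefficient of $f(y_{n+1})$ is nonpositive. Put $Z_l=\sum_{n=l}^{N-1}d_n$. Summing over $l\le n<m$, we find
$$\|x_m-y_m\|^2+\sum_{n=l}^{m-1}\|y_{n+1}-y_n\|^2\le Z_l-Z_m+O\Big(e_l+e_m+\frac{N-l}\nu\Big).$$
The right side is $O(1)$. The last assertion of Lemma 2.2 therefore gives $\|y_N-y_m\|\lesssim(N-m)/\sqrt{m-l}$. If $N-m<(N-l)/2$, it follows that
$$\|x_m-y_N\|^2\le Z_l-Z_m+O\Big(e_l+e_m+\frac{N-l}\nu+\frac{N-m}{\sqrt{N-l}}\Big).$$
For all other $l,m<N$ this holds trivially, because the last fraction is at least $1/2$. The point $y_N$ depends on $l$ but not on $m$, so $V_{h'}\le\mathbb E_{h'}\|x_m-y_N\|^2$. Average $m$ by $\mathbb E_{h'}$ and $l$ by $\mathbb E_h$. Then (2.6) and (2.7) give the third inequality.

*Step 4. Iteration.* Let $\theta^3=1-1/\Theta$ and $h_j=\nu^{\rho^j/2}$. Write $c_j,V_j,Q_j,F_j$ for the quantities at scale $h_j$, and define
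$$p_0=x^*,\qquad p_{j+1}=\theta p_j+(1-\theta)c_j,\qquad X_j=Q_j(p_j).$$
By Step 2, (2.8) applies to $p_j$, since $h_jh_{j-1}^{-1/2}\le h_j^{-\delta}$. Using $\|c_j-p_j\|^2=X_j-V_j$ and $1/(\Theta-1)=\theta^{-3}-1$, we get
$$\begin{aligned}X_{j+1}&=\theta Q_{j+1}(p_j)+(1-\theta)Q_{j+1}(c_j)-\theta(1-\theta)(X_j-V_j)\\&\le\theta^2X_j+(1-\theta^2)V_j-(\theta^{-2}-1)F_j+O(h_j^{-\delta}).\end{aligned}$$
By the third inequality of (2.8), $\Phi_j=X_j+(\theta^{-2}-1)V_j$ satisfies
$$\Phi_{j+1}\le\theta^2\Phi_j+O(h_j^{-\delta}).$$
Let $J$ be the last index with $h_J\ge(\log\nu)^{\gamma(\Theta)/\delta}$. Then $X_J\lesssim\theta^{2J}+h_J^{-\delta}$ and $\rho^J\lesssim\log\log\nu/\log\nu$.

Summing (2.5) with weights $W_n^{h_J}$ gives $\|u_N-p_J\|^2\le X_J+O(h_J^{-\delta})$. Hence (2.5) at $n=N$ yields
$$e_N\lesssim\Big(\frac{\log\log\nu}{\log\nu}\Big)^{2\log\theta/\log\rho}+(\log\nu)^{-\gamma(\Theta)}.$$
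As $\delta\to0$, the first exponent tends to $\gamma(\Theta)$. This proves the theorem. $\square$

The lower bound needs two more lemmas. The first turns an approximately monotone curve into a run of the algorithm. In it, and in the proof of Theorem 2.7, a dot is a time derivative and a prime denotes the value at a second time $\tau'$.

**Lemma 2.5** *Let $K\subset H$ be compact and convex, with $0\in K$. On a compact interval, let $z$ be a continuous piecewise $C^1$ curve in $H$. Let $g(\tau)\in K$ and $s(\tau)\in[s_-,s_+]$ be continuous, and let $\psi\ge0$ be integrable. Put $m=-\dot z-sg$. Suppose that, outside finitely many times,*
$$\langle m-m',z-z'\rangle\ge-\psi-\psi',\qquad\langle m,z\rangle\ge-\psi,\qquad\max_{y\in K}\langle y-g,z\rangle\le\psi.\tag{2.9}$$
*For a sufficiently small constant $L_0\in(0,L]$, set*
$$f(x)=\max_{y\in K}\Big(\langle y,x\rangle-\frac{\|y\|^2}{2L_0}\Big).$$
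*Then there is a nonexpansive $T:H\to H$ with $T0=0$ and the following property. If $\alpha=\tau_2-\tau_1\in[\alpha_-,\alpha_+]$ and $\lambda=\int_{\tau_1}^{\tau_2}s\in[\lambda_-,\lambda_+]$, then $\Psi=(I-\alpha A)(I-\lambda\nabla f)$ satisfies*
$$\|\Psi v-z(\tau_2)\|^2\le\|v-z(\tau_1)\|^2+O\Big(\int_{\tau_1}^{\tau_2}(\psi+\|\dot z\|^2+\|g\|^2)\Big),\quad v\in H.\tag{2.10}$$

*Proof* The function $f$ is convex, $f\ge f(0)=0$, and $\nabla f(v)=P_K(L_0v)$.

Put $r^2=2\psi+2\|m\|^2$, and adjoin to $H$ an orthonormal family $\{\iota_\tau\}$ indexed by time. By (2.9), the assignment
$$0\mapsto0,\qquad z(\tau)+r(\tau)\iota_\tau\mapsto z(\tau)-m(\tau)$$
is nonexpansive. Extend it by Lemma 2.3 and let $T$ be the restriction to $H$. Then $\|Tx-z+m\|^2\le\|x-z\|^2+r^2$ for all $x\in H$.

Let $x=v-\lambda\nabla f(v)$, $w_1=Ax-m$ and $w_2=\nabla f(v)-g$. The preceding inequality, the projection inequality for $P_K$ and (2.9) give
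$$2\langle w_1,x-z\rangle\ge\|w_1\|^2-r^2,\qquad2\langle w_2,v-z\rangle\ge\frac{\|w_2\|^2-\|g\|^2}{L_0}-2\psi.$$
With $\zeta=z-z(\tau_1)$, we have
$$\Psi v-z(\tau_2)=v-z(\tau_1)-\int_{\tau_1}^{\tau_2}(w_1+sw_2),$$
$$v-z(\tau_1)=(v-z)+\zeta=(x-z)+\lambda(w_2+g)+\zeta.$$
Expand the square and apply the Cauchy–Schwarz inequality to the integral. The increase in squared distance is at most the integral of
$$\begin{aligned}&-(1-\alpha_+)\|w_1\|^2-\frac{s_-}{L_0}\|w_2\|^2+c_1(\|w_1\|+\|w_2\|)(\|w_2\|+\|g\|+\|\zeta\|)\\&\qquad+r^2+2s_+\psi+\frac{s_+}{L_0}\|g\|^2,\end{aligned}$$
where $c_1$ does not depend on $L_0$. For small $L_0$, the quadratic form in $\|w_1\|,\|w_2\|$ is negative definite. Completing squares and using $\|\zeta\|^2\le\int_{\tau_1}^{\tau_2}\|\dot z\|^2$ proves (2.10). $\square$

The next lemma gives a signal that is almost orthogonal to its translates, yet can be predicted from its past by a filter of small norm.

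**Lemma 2.6** *Fix $0<\delta\le1/100$. For large $h$, put $M=h^\delta$ and $B=M\sqrt h$. There are a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,h)$ and a function $G\in L^2(0,\infty)$ such that $\Lambda:=\int\chi^2\asymp h/M^2$ and*
$$\int\chi(1-\chi)+\|G*\chi-\chi\|_1+\sup_{a\ge2B}\int\chi(\tau)\chi(\tau+a)\,d\tau\lesssim\frac\Lambda M,$$
$$\|\dot\chi\|_2^2\lesssim\frac{\Lambda}{Mh},\qquad\|G\|_2^2\lesssim\frac{M^{10}}h.$$

*Proof* By Chebyshev's estimates, there is a set $\mathcal P$ of $\lceil M\rceil$ primes in $[M^3,2M^3]$. Put $R=\lfloor h/B\rfloor-2\ge M^{12}$. For $1\le r\le R$, let $n(r)$ count the primes in $\mathcal P$ that divide $r$, and set $n(r)=0$ for other integers. Then $n(r)\le1/\delta$. Let $b=\min\{n,1\}$. Counting multiples gives
$$\|n-b\|_1\le\sum_{p\ne p'}\frac R{pp'}\lesssim\frac R{M^4},\qquad\|b\|_1\asymp\frac R{M^2}.$$
For $1\le i\le R$, the Chinese remainder theorem gives
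$$\sum_rb(r)b(r+i)\le\sum_{p\ne p'}\Big(\frac R{pp'}+1\Big)+\sum_{p\mid i}\frac Rp\lesssim\frac R{M^3},\tag{2.11}$$
where $p,p'$ range over $\mathcal P$.

Let $l=\lceil R/M^7\rceil$, let $U_p$ be the uniform probability on $\{p,2p,\dots,lp\}$, and put
$$\mu=\sum_{p\in\mathcal P}U_p-(|\mathcal P|-1)U_1.$$
Then $\|\mu\|_1\lesssim M$ and $\|\mu\|_2^2\lesssim M^9/R$. For $p'\in\mathcal P$, convolution with $U_p$ fixes the indicator of $p'\mathbb Z$ if $p=p'$, and otherwise sends it to $1/p'+O(1/l)$. Thus $\mu*n-n=O(M^2/l)$ on $(2M^3l,R]$. Elsewhere this difference is $O(M)$, and it is nonzero at $O(M^3l)$ points. Therefore
$$\|\mu*b-b\|_1\lesssim RM^2/l+M^4l+M\|n-b\|_1\lesssim R/M^3.\tag{2.12}$$

Let $\phi$ be a fixed smooth probability density supported in $(0,1)$, rescaled to $(0,B/M)$. Define
$$\chi=\phi*\sum_rb(r)\mathbf 1_{[rB,(r+1)B)},\qquad G=\sum_r\mu(r)\phi(\cdot-rB).$$
We have $\int\chi\asymp h/M^2$ and $|\dot\chi|\lesssim M/B$, and the set $\{0<\chi<1\}$ has measure $O(h/M^3)$. This gives the assertions about $\Lambda$, $\chi(1-\chi)$ and $\dot\chi$. Next, $\|G\|_2^2=\|\mu\|_2^2\|\phi\|_2^2\lesssim M^{10}/h$. By (2.12),
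$$\|G*\chi-\chi\|_1\le B\|\mu*b-b\|_1+\|\phi*\chi-\chi\|_1\lesssim h/M^3.$$
Finally, a shift $a\ge2B$ pairs cells whose indices differ by one of at most four positive integers, so (2.11) bounds the correlation. $\square$

**Theorem 2.7** *Assume (1.3) and let $\varepsilon>0$. For all sufficiently large $N$,*
$$\min\{\mathcal R_N,\mathcal G_N\}\ge(\log\nu_N)^{-\gamma(\kappa)-\varepsilon}.$$
*The examples depend on $N$. In them, $C=H$ and $T$ is nonexpansive.*

*Proof* Now let $\theta^3=1-1/\kappa$, $0<\delta\le1/100$ and $\rho=\frac12+7\delta$. Put $h_0=\nu^{3/4}$ and $h_{j+1}=h_j^\rho$. Let $J\ge1$ be the last index with $h_J\ge h_*$, where $h_*$ is a large number chosen below. Implied constants do not depend on $h_*$. Note that
$$h_J\le h_*^2,\qquad\theta^{2J}\ge(\log\nu)^{-2\log\theta/\log\rho}.\tag{2.13}$$

*Step 1. The curve.* Let $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+2h_j$. We work on $[-1,\sigma_{J+1}+1]$ and call $[\sigma_j,\sigma_{j+1}]$ *stage $j$*. In the first half of a stage, brief drops of $s$ convert a stored coordinate into a fast travelling wave. That wave pays for the motion in the next, much shorter, stage.

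For $0\le j\le J$, take $M_j,B_j,\chi_j,G_j,\Lambda_j$ from Lemma 2.6 with $h=h_j$, and translate $\chi_j$ into the first half of stage $j$. Put
$$a_0=1+\frac3{2\theta^2},\quad E_0=\theta^2+2\theta^4,\qquad a_j=\theta^j,\quad E_j=2\theta^{2j+4}\quad(j\ge1).$$
Let $\ell_0\equiv a_0$. Let $\ell_{j+1}$ rise from $0$ to $a_{j+1}$ during the second half of stage $j$, according to
$$\ell_{j+1}(\tau)=a_{j+1}\sin\frac{\pi(\tau-\sigma_j-h_j)}{2h_j},$$
and be constant before and after. Define $D_{J+1}=0$ and, for $j\le J$,
$$D_j(\tau)=\frac{\theta^{j+1}}{\Lambda_j}\int_{-\infty}^\tau\chi_j^2,\qquad\xi_j(\tau)=\frac{\chi_j(\tau-\cdot)}{\sqrt{\Lambda_j}}\in L^2(0,\infty).$$
Group the scalar functions as
$$Y_0=(\ell_1,D_1,\ell_2),\qquad Y_j=(D_{j+1},\ell_{j+2})\quad(1\le j<J),\qquad Y_J=0,$$
and put $\beta_j=(E_j-|Y_j|^2)^{1/2}$ and $Z_j=(Y_j,\beta_j)$.

For $j<J$, the final value of $|Y_j|^2$ is $E_j$. Also $\beta_j\ge a_{j+2}$ until $\ell_{j+2}$ starts to rise, after which $\beta_j$ falls to zero as a cosine. Thus $Z_j$ moves on a sphere, and
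$$|\dot Z_j|\lesssim\theta^jM_j^2/h_{j+1},\qquad\int|\dot Z_j|\lesssim\theta^j.\tag{2.14}$$
Moreover, $\beta_j^2=E_j$ wherever $\chi_j\ne0$, and $\|\xi_j\|=1$ wherever $\dot\beta_j\ne0$.

Let $H=\mathbb R^{J+2}\oplus L^2(0,\infty)^{J+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_{J+1}$ in the first factor. Place $\xi_j$ and $G_j$ in the $j$th copy of $L^2$. Set
$$g_j=\frac{\theta^{j+1}G_j}{s_+\sqrt{E_j\Lambda_j}}\quad(j\le J),\qquad g_{J+1}=h_*^{-3}\mathbf e_{J+1},\qquad K=\sum_{j=0}^{J+1}[0,a_j]\,g_j,$$
$$z=\sum_{j=0}^{J+1}(\ell_j-D_j)\mathbf e_j+\sum_{j=0}^J\beta_j\xi_j,\qquad g=\sum_{j=0}^J\ell_jg_j,\qquad s=s_+\Big(1-\theta^3\sum_{j=0}^J\chi_j\Big).$$
Then $g\in K$ and $s\in[s_-,s_+]$.

*Step 2. Verification of (2.9).* Write
$$o_j=\frac{\theta^{j+1}\chi_j}{\Lambda_j},\qquad\zeta_j=\frac{\theta^{j+1}}{\Lambda_j}\big(|G_j*\chi_j-\chi_j|+\chi_j(1-\chi_j)\big).$$
The definitions give
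$$|s_+\langle g_j,z\rangle-o_j|\le\zeta_j,\qquad|\dot D_j-o_j|\le\zeta_j.\tag{2.15}$$
For a sufficiently large constant $c_0$, put
$$\psi=c_0\sum_{j=0}^J\Big(\theta^j\zeta_j+\frac{\theta^j|\dot Z_j|}{M_j}+\frac{\theta^{2j}M_j^2}{h_j}\mathbf 1_{\{\tau\ge\sigma_{j+1}\}}\Big)+h_*^{-3}a_{J+1}\ell_{J+1}.$$
Since $\ell_j=a_j$ wherever $o_j>0$, (2.15) gives the third condition of (2.9).

For the first condition, let $\Delta$ denote the value at $\tau$ minus the value at $\tau'$, let $\mathcal D=\partial_\tau+\partial_{\tau'}$, and put $R_j=\langle\xi_j,\xi_j'\rangle\in[0,1]$. Since $\mathcal DR_j=\chi_j\chi_j'/\Lambda_j$, we have
$$\mathcal D\|\Delta(\beta_j\xi_j)\|^2=\frac{E_j}{\Lambda_j}(\Delta\chi_j)^2+\mathcal D(\beta_j^2+\beta_j'^2)-2R_j\mathcal D(\beta_j\beta_j').$$
As $|Y_j|^2+\beta_j^2$ is constant, it follows that
$$-2\langle\Delta m,\Delta z\rangle=\mathcal D(\Delta D_0)^2+\sum_{j=0}^J(\mathrm I_j+\mathrm{II}_j+\mathrm{III}_j),\tag{2.16}$$
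where
$$\begin{aligned}\mathrm I_j&=-2\mathcal D\langle Y_j,Y_j'\rangle-2R_j\mathcal D(\beta_j\beta_j'),\\ \mathrm{II}_j&=-2\Delta\dot\ell_j\,\Delta D_j=2(\dot\ell_jD_j'+\dot\ell_j'D_j),\\ \mathrm{III}_j&=E_j(\Delta\chi_j)^2/\Lambda_j-2\Delta\ell_j\,\Delta\dot D_j+2\Delta(s\ell_j)\,\Delta\langle g_j,z\rangle.\end{aligned}$$

We have $\mathcal D\langle Y_j,Y_j'\rangle\ge0\ge\mathcal D(\beta_j\beta_j')$. If $|\tau-\tau'|\ge2B_j$, then $R_j\lesssim1/M_j$ by Lemma 2.6. Otherwise, (2.14) and $h_{j+1}=M_j^6B_j$ give $|\Delta Z_j|\lesssim\theta^j/M_j$, while $R_j\le1$ gives
$$\mathrm I_j\le-2\mathcal D\langle Z_j,Z_j'\rangle=2\langle\Delta\dot Z_j,\Delta Z_j\rangle.$$
In both cases, $\mathrm I_j\le O\big(\theta^j(|\dot Z_j|+|\dot Z_j'|)/M_j\big)$.

Next, $\mathrm{II}_0=0$, $\dot\ell_{j+1}\lesssim\theta^j/h_j$, and $D_{j+1}$ vanishes before $\sigma_{j+1}$. Hence $\mathrm{II}_{j+1}$ is covered by the indicator terms in $\psi+\psi'$.

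Finally, let $\chi_{>j}=\sum_{i>j}\chi_i$. Then $s\ell_j/s_+=\ell_j-\theta^3a_j(\chi_j+\chi_{>j})$, so (2.15) gives
$$\mathrm{III}_j\le(E_j-2\theta^{j+4}a_j)\frac{(\Delta\chi_j)^2}{\Lambda_j}+2a_j(\chi_{>j}o_j'+\chi_{>j}'o_j)+O\big(\theta^j(\zeta_j+\zeta_j')\big).$$
The middle term is again covered by the indicator terms. The first coefficient is zero for $j\ge1$ and equals $-2\theta^2$ for $j=0$. This negative term absorbs the remaining term of (2.16), because
$$\mathcal D(\Delta D_0)^2\le\frac{2\theta^2|\chi_0^2-\chi_0'^2|}{\Lambda_0}\le\frac{2\theta^2(\Delta\chi_0)^2}{\Lambda_0}+4\theta(\zeta_0+\zeta_0').$$

This proves the first condition. The second follows from the same calculation with the primed state replaced by the origin: take $\beta_j'=\sqrt{E_j}$, and set $\ell_j',D_j',\xi_j',\chi_j',\psi'$ and all primed derivatives equal to zero. In that case $R_j=0$.

*Step 3. The total error.* The time remaining after $\sigma_j$ is $O(h_j)$. By Lemma 2.6, (2.14) and $M_j^2h_{j+1}/h_j\le1/M_j$, the $j$th summand of $\psi$ has integral $O(\theta^{2j}/M_j)$. The last term of $\psi$ has integral $O(\theta^{2J}/h_*)$.

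In $\int\|\dot z\|^2$, the scalar derivatives during stage $j$ contribute $O(\theta^{2j}M_j^4/h_j)$. The term $\beta_j\dot\xi_j$ vanishes before $\sigma_j$, and $\|\dot\xi_j\|^2\lesssim1/(M_jh_j)$, so it contributes $O(\theta^{2j}/M_j)$.

Also $\|g_j\|^2\lesssim M_j^{12}/h_j^2$ for $j\le J$. For $j\ge1$, the function $\ell_j$ is nonzero for a time $O(h_{j-1})$, and $h_{j-1}/h_j^2=M_{j-1}^{-14}$. For $j=0$ the time is $O(h_0)$. Altogether,
$$\int(\psi+\|\dot z\|^2+\|g\|^2)\lesssim\frac{\theta^{2J}}{h_*}+\sum_{j=0}^J\frac{\theta^{2j}}{M_j}\le\theta^{2J}\Big(\frac1{h_*}+\sum_{i\ge0}\theta^{-2i}h_*^{-\delta\rho^{-i}}\Big).\tag{2.17}$$
The bracket tends to zero as $h_*\to\infty$.

*Step 4. An orbit without anchoring.* Take $T$ and $f$ from Lemma 2.5. On $[-1,0]$ the curve is at rest, $s=s_+$ and $\psi=0$. So the map $\Psi_*$ with steps $(\alpha_-,\lambda_+)$ satisfies
$$\|\Psi_*v-z(0)\|^2\le\|v-z(0)\|^2+O(\nu^{-7/5}).$$
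Let $v_0$ be the fixed point of the contraction $v\mapsto\nu^{-1}z(0)+(1-\nu^{-1})\Psi_*v$. Then
$$\|v_0\|\le a_0,\qquad\|v_0-z(0)\|\lesssim\nu^{-1/5},\qquad\|\Psi_*v_0-v_0\|\lesssim\nu^{-6/5}.\tag{2.18}$$

Starting from $\tau_0=0$, choose $\hat\alpha_i=\tau_{i+1}-\tau_i\in[\alpha_-,\alpha_+]$ so that $\hat\lambda_i=\int_{\tau_i}^{\tau_{i+1}}s\in[\lambda_-,\lambda_+]$. This is possible by continuity: the integral is at most $\lambda_+$ for length $\alpha_-$ and at least $\lambda_-$ for length $\alpha_+$. Define
$$\hat x_i=v_i-\hat\lambda_i\nabla f(v_i),\qquad v_{i+1}=\hat x_i-\hat\alpha_iA\hat x_i.$$
Stop at the first index $i_*$ with $\tau_{i_*}\ge\sigma_{J+1}$, and take $\hat\lambda_{i_*}=\lambda_+$.

Write $a=a_{J+1}$ and $\mathbf e=\mathbf e_{J+1}$. Choose $h_*$ large, and then $N$ large. By (2.10), (2.13), (2.17) and (2.18),
$$\|v_i-z(\tau_i)\|\le a/8,\quad i\le i_*.$$
Thus $\langle v_i,\mathbf e\rangle$ rises from at most $a/8$ to at least $7a/8$ within the last $O(h_*^2)$ steps. Since $|\langle\nabla f,\mathbf e\rangle|\le ah_*^{-3}$, the gradient steps account for at most $a/4$ of this change. Therefore
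$$\|A\hat x_i\|\gtrsim a/h_*^2\ \text{ for some }i<i_*,\qquad\langle\hat x_{i_*},\mathbf e\rangle\ge3a/4.\tag{2.19}$$
Testing the definition of $f$ with $ag_{J+1}$ also gives
$$f(x)\ge\frac{a^2}{4h_*^3}\quad\text{whenever }\langle x,\mathbf e\rangle\ge a/2.\tag{2.20}$$

*Step 5. Restoring the anchor.* Let $i$ be either index in (2.19), so that $i\lesssim\nu^{3/4}$. Run (1.2) with $C=H$, $u_1=v_0$ and $u=v_0-\lambda_+\nabla f(v_0)$. Use the steps $(\alpha_-,\lambda_+)$ for $n<N-i$, followed by those of Step 4.

The $n$th iteration map is $(1-t_n)$-Lipschitzian, and for $n<N-i$ it sends $v_0$ to $\Psi_*v_0$. For these $n$,
$$\|u_{n+1}-v_0\|\le(1-t_n)\|u_n-v_0\|+O(\nu^{-6/5}).$$
By the definition of $\nu$, $t_n>1/(\nu+1)$ for $n<N-\nu$. Hence $\|u_{N-i}-v_0\|\lesssim\nu^{-1/5}$. The remaining anchoring terms contribute $O(i/\nu)$, so $\|x_N-\hat x_i\|\lesssim\nu^{-1/5}$.

By (2.13), this error is negligible in (2.19) and (2.20). Rescaling lengths by $1/a_0$ and values of $f$ by $1/a_0^2$ makes the runs admissible, with $x^*=0$. Thus $\mathcal R_N$ and $\mathcal G_N$ are at least $\theta^{2J}$ times a positive number independent of $N$. As $\delta\to0$, the exponent $2\log\theta/\log\rho$ in (2.13) tends to $\gamma(\kappa)$, which proves the theorem. $\square$

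**Corollary 2.8** *Assume (1.3), $\lambda_+\le1/L$ and $\alpha_+\le(1-k)(1-1/\kappa)$. If $\{t_n\}$ is nonincreasing and $t_n=O(n^{-c})$ for some $c>0$, then*
$$\lim_{N\to\infty}\frac{\log\mathcal R_N}{\log\log N}=\lim_{N\to\infty}\frac{\log\mathcal G_N}{\log\log N}=-\frac23\log_2\frac\kappa{\kappa-1}.$$

*Proof* Here $\Theta=\kappa$ and $\log\nu_N\asymp\log N$. Apply Theorems 2.4 and 2.7. $\square$

**Remark 2.9** Take $k=0$, $\alpha_n=1/2$, $t_n=1/(n+2)$ and $\lambda_n\in[\frac1{2L},\frac1L]$. Every such run converges strongly by [1, Theorem 2.4]. Nevertheless, the worst value of $\|x_N-Tx_N\|$ is $(\log N)^{-1/3+o(1)}$. Since $\nu_N<N$, Theorem 2.7 also shows that no nonincreasing anchoring sequence allowed by (1.3) restores a polynomial rate.

## 3 Applications

In this section, $S:H\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces, $L=\|S\|^2$, and $T:C\to C$ is $k$-strictly pseudocontractive. The steps vary arbitrarily in intervals satisfying (1.3), and $\{t_n\}$ is nonincreasing with $t_n=O(n^{-c})$ for some $c>0$.

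### 3.1 Split feasibility problem

Given a nonempty closed convex set $Q\subset H_2$, we seek $x\in F(T)$ with $Sx\in Q$. Consider
$$\begin{cases}x_n=P_C(u_n-\lambda_nS^*(I-P_Q)Su_n),\\ u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u).\end{cases}\tag{3.1}$$

**Theorem 3.1** *Suppose that a solution lies within distance $D>0$ of both $u,u_1\in C$, and let $\varepsilon>0$. For all $N$ beyond a threshold depending only on $\varepsilon,k,L,\alpha_\pm,\lambda_\pm$ and $\{t_n\}$,*
$$\|x_N-Tx_N\|^2+\tfrac12\operatorname{dist}(Sx_N,Q)^2\le D^2(\log N)^{-\gamma(\Theta)+\varepsilon}.$$

*Proof* The convex function $f(x)=\frac12\operatorname{dist}(Sx,Q)^2$ has minimum zero on $C$ and $L$-Lipschitzian gradient $S^*(I-P_Q)S$. Rescale by $D$ and apply Theorem 2.4. $\square$

### 3.2 Convexly constrained linear inverse problem

Given $b\in H_2$, we now seek $x\in F(T)$ with $Sx=b$.

**Corollary 3.2** *Suppose that such a point lies within distance $D>0$ of both $u,u_1\in C$. Then (1.2) with $\nabla f(x)=S^*(Sx-b)$ satisfies, for every $\varepsilon>0$ and all sufficiently large $N$,*
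$$\|x_N-Tx_N\|^2+\tfrac12\|Sx_N-b\|^2\le D^2(\log N)^{-\gamma(\Theta)+\varepsilon}.$$

*Proof* Take $Q=\{b\}$ in Theorem 3.1. $\square$

**Remark 3.3** The objective in Theorem 2.7 is not of the special form used in this section, so we do not claim that these two bounds are sharp. For general objectives and longer steps, where $\Theta>\kappa$, our theorems show that the rate is logarithmic but leave its exponent between $\gamma(\Theta)$ and $\gamma(\kappa)$.
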